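# Two-Variable Bayesian Networks: Approximate Inference in Polylogarithmic Time for Every Fixed Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relational models are meant for large populations, yet general lifted inference algorithms take time polynomial in the population size $n$, with a degree that grows with the model. In this paper we study relational Bayesian networks specified in two-variable logic, a language that contains DL-Lite, $\mathcal{EL}$ and $\mathcal{ALC}$. Our main result is that, for every fixed network, probabilities can be computed to relative error $2^{-b}$ in deterministic time polynomial in $\log n$ and $b$. Evidence on concepts, given by counts, may cover the whole population; evidence on roles that mentions $m$ individuals costs a factor $2^{O(m)}$. The result holds more generally for weighted model counting of any fixed two-variable sentence with positive weights. With $n$ in binary, the problem becomes NP-hard if role weights join the input, if roles can be declared functional, or if the size of a role can be prescribed. The algorithm rests on an approximation scheme for lattice sums that involve a fixed, possibly indefinite, quadratic form.

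## 1 Introduction

A relational model is written once and then applied to populations of any size. Inference in such a model is usually called *lifted* when it takes time polynomial in the number $n$ of individuals, and a central result of the area is that two-variable logic admits lifted inference [2, 20, 22]. This guarantee has two weaknesses. The degree of the polynomial grows with the model. And a population is often described by a few counts, in which case a polynomial in $n$ is exponential in the size of the description.

Mauá and Cozman [15] avoided the first weakness by restricting the language: for networks specified in DL-Lite, with positive evidence, a single polynomial bound serves all networks. They asked whether exact or approximate algorithms exist for richer description logics. They later stressed the second issue, by separating domain sizes given in unary from those given in binary [4].

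In this paper we address both issues for the whole of two-variable logic. As an instance, take the assertions

$$\mathsf{Advised}\equiv\exists\mathsf{consults}.\mathsf{Expert},\qquad \mathsf{Feuding}\equiv\mathsf{Expert}\sqcap\exists\mathsf{criticizes}.\mathsf{Expert},$$

where $\mathsf{Expert}$, $\mathsf{consults}$ and $\mathsf{criticizes}$ have probability $1/2$. The evidence that everybody is advised and nobody is feuding has probability

$$2^{-n}\sum_{k=0}^n\binom nk\,(1-2^{-k})^n\,2^{-k^2}.$$

This probability is exponentially small, and it comes mostly from worlds with $\Theta(\log n)$ experts, which the prior almost never produces. In general one faces a sum over many such counts, with competing maxima and with cancellations caused by existential quantifiers.

Our main contribution is an algorithm that, for any fixed two-variable network, computes such probabilities to relative error $2^{-b}$ in time polynomial in $\log n$ and $b$. This is an exponential improvement in the dependence on $n$. Some approximation is unavoidable, as exact answers can have $\Theta(n^2)$ bits. The evidence may assign concepts to any number of individuals, while the cost is exponential in the number of individuals that occur in role assertions. We also show that three extensions that are harmless for ordinary lifted inference make the problem NP-hard when $n$ is in binary.

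Section 2 collects background, and Section 3 describes populations and evidence. Section 4 contains the main theorem and Section 5 the hardness results. The main theorem depends on an algorithm for lattice sums, which is developed in Section 6. Sections 7 and 8 discuss earlier work and extensions.

## 2 Bayesian networks, and two-variable logic

All relations are unary (*concepts*) or binary (*roles*), and domains are finite and nonempty. Two-variable logic is function-free first-order logic with equality in which only the variables $x,y$ occur. They may be requantified.

A *two-variable Bayesian network* is a directed acyclic graph of relations. Each root has a rational probability in $(0,1)$, and its groundings are independent. Each other relation is defined from its parents by a two-variable formula [4]. Networks specified in DL-Lite, $\mathcal{EL}$ or $\mathcal{ALC}$, with or without inverse roles, are of this kind.

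We work in a more general setting. Take a two-variable sentence $\Phi$, and give each relation two positive rational weights, one for true groundings and one for false groundings. The weight of an interpretation is the product of the weights of all groundings. For evidence $\mathbf E$, let $Z(\mathbf E)$ be the total weight of the models of $\Phi$ that agree with $\mathbf E$, and put

$$\mathbb P(\mathbf Q\mid\mathbf E)=Z(\mathbf Q\wedge\mathbf E)/Z(\mathbf E).$$

For a network, $\Phi$ is the conjunction of the definitions, a root of probability $\alpha$ has weights $\alpha$ and $1-\alpha$, and the other weights are 1. Then $Z(\mathbf E)=\mathbb P(\mathbf E)$. Markov logic networks with two-variable formulas and rational factors are also special cases.

We may assume that $\Phi$ is in Scott normal form [7, 11]:

$$\forall x\forall y\,\psi(x,y)\ \wedge\ \bigwedge_{t=1}^{q}\forall x\exists y\,\psi_t(x,y),\tag{1}$$

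with $\psi,\psi_t$ quantifier-free. To obtain this form, express $\forall$ through $\exists$. Replace an innermost subformula $\exists y\,\chi(x,y)$ by a fresh concept $\mathsf D(x)$ with weights 1, and add the conjuncts $\forall x\forall y(\chi\to\mathsf D(x))$ and $\forall x\exists y(\mathsf D(x)\to\chi)$. Treat $\exists x$ symmetrically, repeat, and universally close the formula that remains. The fresh concepts are determined by the old relations, so $Z$ does not change.

## 3 Large populations

A *model* consists of a two-variable sentence, the weights of its roles, and a possibly empty list of *counting expressions*. A counting expression is an integer linear combination of the numbers of individuals that satisfy given Boolean combinations of concepts. An *instance* of the model consists of:

- for each conjunction of concept literals, a *group* of anonymous individuals on which that conjunction has been observed, given only by its size;
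- a list of $m$ *named* individuals, with any set of concept and role literals that mention only them;
- a lower bound that each counting expression must satisfy;
- the weights of the concepts.

All numbers are in binary. The groups and the named individuals partition the domain, whose size is $n$. We write $Z$ for the total weight of the interpretations that satisfy the sentence, the observations and the bounds.

*Example 1.* For the network in Section 1, an instance can state that, among $10^9$ individuals, $9\cdot10^8$ are known to be advised and not feuding, that Ann consults Bob, and that at most one percent of the individuals are experts.

As $Z$ may be as small as $2^{-\Theta(n^2)}$, we represent it by its logarithm. An additive approximation of $\ln Z$ is a relative approximation of $Z$.

## 4 Marginal inferences

Our main result is the following.

**Theorem 1.** *Fix a model. Given an instance of length $\ell$ with $m$ named individuals, and an integer $b$ in unary, one can decide whether $Z=0$, and otherwise compute a rational number within $2^{-b}$ of $\ln Z$, in deterministic time $2^{O(m)}(\ell+b)^{O(1)}$. The constants depend only on the model.*

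A conditional probability is a ratio of two such values, so its logarithm is obtained within the same time bound. If the domain is listed, with concept evidence on every individual, we first count the groups. For fixed $m$ and weights, and for error $1/\mathrm{poly}(n)$, the time after this count is polylogarithmic in $n$. Thus the exponent of $n$ no longer depends on the model.

We prove the theorem by removing the existential quantifiers. This leaves polynomially many sums with positive terms, which are handled in Section 6. Put $T=\ell+b$ and $\varepsilon=2^{-b-3}$, and assume that $\Phi$ has the form (1).

Treat the named individuals as one more group. A *cell* consists of a group and a truth assignment to the atoms $\mathsf A(x)$ and $\mathsf r(x,x)$ that satisfies $\psi(x,x)$. For an anonymous group, the assignment must also satisfy the conjunction observed on that group. Number the cells $1,\dots,d$; their number depends only on the model. Let $w_i$ be the weight of the assignment of cell $i$.

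Consider distinct individuals $a,a'$ in cells $i,j$. A *table* is a truth assignment to the atoms $\mathsf r(a,a')$ and $\mathsf r(a',a)$ that satisfies $\psi(a,a')\wedge\psi(a',a)$. Let $\rho_{ij}=\rho_{ji}$ be the total weight of these tables. Fix a rational $\eta\in(0,1/2]$ such that every table has weight at least $\eta\rho_{ij}$, for all $i,j$. Both $\rho_{ij}$ and $\eta$ depend only on the model.

An individual $a$ has *demand* $t$ if its cell makes $\psi_t(a,a)$ false. Another individual $a'$ *meets* the demand if the cells and the table of the pair make $\psi_t(a,a')$ true. A model of $\Phi$ is then a choice of cells and tables that meets all demands.

Let $k_i$ be the number of individuals in cell $i$. The group sizes and the counting bounds are linear constraints on $k=(k_1,\dots,k_d)$ with fixed coefficients. Call $k\in\mathbb N^d$ *feasible* if it satisfies them. Let $W(k)$ be the contribution to $Z$ of the interpretations with counts $k$, so that $Z$ is the sum of $W(k)$ over feasible $k$. Write $p_{ij}(k)=k_ik_j$ for $i<j$, and $p_{ii}(k)=\binom{k_i}2$.

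Choose an integer $M=O(T)$ with

$$M\ge\max(m,1),\qquad qn\,(1-\eta^{q+1})^M\le\varepsilon.\tag{2}$$

The *profile* of $k$ is the set $I=\{i:k_i>M\}$ together with the values $s_j=k_j$ for $j\notin I$. There are at most $(M+2)^d$ profiles. Cells of the named group never belong to $I$. For a group $g$, let $n_g$ be its size, and let $\sigma_g$ be the sum of the $s_j$ over its cells outside $I$.

**Proposition 1.** *Given the profile $(I,s)$ of some feasible vector, in time $2^{O(m)}T^{O(1)}$ one can either establish that $W$ vanishes on the profile, or compute positive rationals $Y$ and $u_i$, $i\in I$, of length $T^{O(1)}$, with the following property. All $\rho_{ij}$ with $i,j\in I$ are positive, and every feasible $k$ with this profile satisfies $(1-\varepsilon)\widetilde W(k)\le W(k)\le\widetilde W(k)$, where*

$$\widetilde W(k)=Y\prod_g\frac{n_g!}{\sigma_g!}\ \prod_{i\in I}\frac{u_i^{k_i}}{k_i!}\ \prod_{\substack{i\le j\\ i,j\in I}}\rho_{ij}^{\,p_{ij}(k)}.\tag{3}$$

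*Proof.* Call an individual *large* if its cell is in $I$, and *small* otherwise. Every cell in $I$ has at least two members. So $W$ vanishes if $\rho_{ij}=0$ for some $i\in I$ and some $j$ that is in $I$ or has $s_j>0$. Assume that this does not happen.

Fix the cells of all individuals, and fix the tables between small individuals. Draw the table of every other pair independently, with probability proportional to its weight. No observed literal concerns these random tables, because named individuals are small. We estimate the probability that all demands are met.

First consider a large individual $a$ in cell $i$. Call a demand of $a$ *easy* if it is met by some table between cell $i$ and a cell in $I$, and *hard* otherwise. Only small individuals can meet a hard demand of $a$. Let $H_a$ be the event that all hard demands of $a$ are met. It depends only on the tables between $a$ and the small individuals, so the events $H_a$ are independent. The probability $\varphi_i$ of $H_a$ depends only on $i$ and the profile. If some $\varphi_i$ is zero, then $W$ vanishes. Assume that all are positive.

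Next consider a small individual $a'$. Call a demand of $a'$ *easy* if, for some large $a$, the event

$$H_a\text{ holds and }a\text{ meets this demand}\tag{4}$$

has positive probability. Call it *hard* otherwise. By symmetry, this classification depends only on the cell of $a'$ and the profile.

If event (4) has positive probability, then its probability is at least $\eta^{q+1}$. Indeed, take an outcome in the event. Keep the table between $a$ and $a'$, and for each hard demand of $a$ keep one table that meets it. Every outcome that agrees on these at most $q+1$ tables is also in the event.

If all demands are met, then all events $H_a$ hold. In that case no large individual meets a hard demand of a small one, so those demands are met by the fixed tables. Hence the probability we seek is zero unless the fixed tables meet all hard demands of small individuals. If they do, it is at most $\prod_{i\in I}\varphi_i^{k_i}$.

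Suppose that they do, and condition on all events $H_a$. Only easy demands can now fail.

- The tables between large individuals are unaffected by the conditioning. An easy demand of a large individual has at least $M$ independent chances of being met, each of probability at least $\eta$.
- The families of tables that join distinct large individuals to the small ones remain independent. An easy demand of a small individual has more than $M$ independent chances, each of conditional probability at least $\eta^{q+1}$.

There are at most $qn$ demands. By (2), the probability that all are met is at least $(1-\varepsilon)\prod_{i\in I}\varphi_i^{k_i}$.

Now sum over the choices that we fixed. In group $g$, there are $n_g!/(\sigma_g!\prod k_i!)$ ways to select the small individuals and to give cells to the large ones, where the product runs over the cells of $g$ in $I$. Given the set of small individuals, let $Y$ be the total weight of the ways to give them cells, with counts $s$, and tables among themselves, so as to respect the observations and meet all their hard demands. This value does not depend on the selected set. If $Y=0$, then $W$ vanishes. Otherwise we obtain (3) with

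$$u_i=w_i\,\varphi_i\prod_{j\notin I,\ s_j>0}\rho_{ij}^{\,s_j}.$$

It remains to compute these numbers. By inclusion–exclusion,

$$\varphi_i=\sum_U(-1)^{|U|}\prod_{j\notin I,\ s_j>0}\pi_{ij}(U)^{s_j}.$$

Here $U$ ranges over sets of hard demands of cell $i$, and $\pi_{ij}(U)$ is the probability that a table between cells $i$ and $j$ meets none of them. Changing the factor that belongs to $a'$ gives the probability of (4), so all demands can be classified.

For $Y$, apply inclusion–exclusion to the hard demands of the small individuals. A term assigns to each small individual a cell and a set $U$ of its hard demands. The term is a product of the signs $(-1)^{|U|}$, the cell weights, and one factor per pair. That factor is the total weight of the tables that respect the observations and meet none of the selected demands at either end. For named individuals, enumerate the $2^{O(m)}$ assignments whose cells respect the observations. For anonymous individuals, a term depends only on how many receive each combination of a cell and a set $U$, and such terms are collected with multinomial coefficients. There are at most $dM=O(T)$ small individuals, so this leaves $T^{O(1)}$ cases, and all numbers have length $T^{O(1)}$. □

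To prove Theorem 1, enumerate the profiles. The feasible vectors of a profile are the integer solutions of a linear system with fixed coefficients, which includes $k_i\ge M+1$ for $i\in I$. Discard the profiles without solutions (see fact (A) in Section 6) and those on which $W$ vanishes. By Proposition 1, $Z=0$ exactly when no profile remains.

For a remaining profile, the sum of (3) is the factor $Y\prod_g n_g!/\sigma_g!$ times a sum of the form treated in Theorem 3 below. If $I$ is empty, that sum is 1. Compute the logarithms of the factor and of the sum, each within $\varepsilon$. Then compute the logarithm of the total over all profiles within a further $\varepsilon$, by subtracting the largest logarithm before exponentiating. The overall error is at most $3\varepsilon-\ln(1-\varepsilon)<2^{-b}$. Theorem 1 therefore follows from Theorem 3.

## 5 Limits of tractability

Theorem 1 lets the weights of concepts vary, but fixes the weights of roles. It also excludes counting quantifiers and constraints on the size of a role. None of these restrictions is needed for time polynomial in $n$ [12]. Unless $\mathsf P=\mathsf{NP}$, each is needed for time polynomial in $\log n$.

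**Theorem 2.** *With group sizes in binary and one named individual, each of the following problems is NP-hard for some fixed sentence.*

*(a) Estimating a conditional probability within additive error $1/3$, for a two-variable sentence in which four roles are also declared functional and all weights are 1.*

*(b) The same task for a two-variable sentence, when a weight shared by four roles is part of the input.*

*(c) Deciding whether $Z>0$ for a two-variable sentence, when the input also prescribes, in binary, the number of true groundings of one role.*

*Proof.* Manders and Adleman [14] proved that the following problem is NP-complete: given natural numbers $a,\beta,c$ in binary, is there an integer $x\in[0,c]$ with $x^2\equiv a\pmod\beta$? We may assume $0\le a<\beta$ and $c\ge1$. The congruence is then solvable exactly when

$$\Delta(x,y)=x^2-a-\beta y$$

vanishes for some integers $x\in[0,c]$ and $y\in[0,c^2]$.

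Take five groups, identified by observed concepts, of sizes $c,c^2,a,\beta,1$. The last consists of the named individual. Call their members *targets*, and let $h\ge4$ be the number of targets. A free concept, false elsewhere, selects subsets of the first two groups. Selected members of these groups have colors $X$ and $Y$ respectively, and unselected members have color $O$. The other three groups have colors $A$, $B$, $E$. Define

$$\tau(X,X)=1,\qquad\tau(A,E)=\tau(B,Y)=-1,$$

and let $\tau$ be zero on all other ordered pairs of colors. If $x$ targets have color $X$ and $y$ have color $Y$, then the sum of $\tau$ over all ordered pairs of targets is $\Delta(x,y)$.

For (a), add a group of $N=3h^5$ *agents* and a group of $2h$ *extras*. The sentence states the following.

- A concept $\mathsf{On}$ holds for everybody or for nobody.
- A concept $\mathsf{Bonus}$ can hold only for extras, and only if $\mathsf{On}$ holds.
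- Roles $\mathsf f_1,\dots,\mathsf f_4$ lead only from agents to targets, and every agent has a successor under each of them.
- Concepts that are false on non-agents record four colors $\kappa_1,\dots,\kappa_4$ for each agent. Every $\mathsf f_t$-successor of the agent has color $\kappa_t$.
- A concept $\mathsf{Coin}$ is false on non-agents. For an agent, the number of truth values allowed for $\mathsf{Coin}$ is $1-\tau(\kappa_1,\kappa_2)\tau(\kappa_3,\kappa_4)\in\{0,1,2\}$ if $\mathsf{On}$ holds, and is 1 otherwise.

This is a fixed two-variable sentence. Declare the four roles functional. When $\mathsf{On}$ holds, each agent has $h^4-\Delta(x,y)^2$ choices. So the models with and without $\mathsf{On}$ have total weights

$$Z_1=4^h\sum_{x,y}\binom cx\binom{c^2}y\bigl(h^4-\Delta(x,y)^2\bigr)^N,\qquad Z_0=2^{c+c^2}h^{4N}.$$

If $\Delta$ has a zero in the range, then $Z_1\ge4^hh^{4N}\ge2^hZ_0$. Otherwise

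$$Z_1\le4^h(1-h^{-4})^NZ_0\le4^he^{-3h}Z_0\le2^{-h}Z_0.$$

Thus the odds that the named individual satisfies $\mathsf{On}$ are at least 16 or at most $1/16$. All group sizes have polynomially many bits, which proves (a).

For (b), drop functionality. Give true groundings of each $\mathsf f_t$ the weight $\alpha=1/(8Nh)$, and false groundings the weight 1. For a color with $j$ targets, the $j$ choices of a successor are replaced by nonempty sets of successors, of total weight

$$(1+\alpha)^j-1\in[\alpha j,\ \alpha j(1+\alpha)^h].$$

Each of $Z_0$ and $Z_1$ is therefore multiplied by $\alpha^{4N}$ and by a factor between 1 and $(1+\alpha)^{4Nh}<2$. The probability of $\mathsf{On}$ is at least $8/9$ or at most $1/9$, and an estimate within $1/3$ separates these cases.

For (c), keep only the targets. Define a role that holds exactly on the pairs with colors $(X,X)$ or $(B,Y)$, and prescribe that it has $a+\beta c^2$ true groundings. The equation $x^2+\beta y=a+\beta c^2$ is equivalent to $\Delta(x,c^2-y)=0$. □

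Part (b) applies to Bayesian networks as well. Make every relation a root, with odds given by its weights, define a new concept by the sentence, and observe that concept on the named individual.

## 6 Summing over lattice points

In this section we approximate the sums left open in Section 4. Their logarithmic terms contain a quadratic form on which we make no convexity assumption.

**Theorem 3.** *Fix an integer matrix $A$ with $d$ columns and a symmetric $d\times d$ matrix of positive rationals $\rho_{ij}$. The input consists of an integer $n\ge1$, an integer vector $c$ and positive rationals $u_1,\dots,u_d$, all in binary, and an integer $b$ in unary. Let*

$$\Omega=\{k\in\{0,\dots,n\}^d:Ak\ge c\},\qquad S=\sum_{k\in\Omega}\ \prod_i\frac{u_i^{k_i}}{k_i!}\prod_{i\le j}\rho_{ij}^{\,p_{ij}(k)}.$$

*In deterministic polynomial time one can decide whether $\Omega$ is empty, and otherwise compute $\ln S$ within $2^{-b}$.*

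We use three known facts.

**(A)** In fixed dimension, the sum of a rational polynomial over the integer points of a rational polytope can be computed exactly, in time polynomial in their encoding lengths and in the degree [1, 5]. In particular, one can test whether the polytope has an integer point.

**(B)** Take an explicitly given rational polytope and a concave function on it, whose values and gradients can be approximated in polynomial time and whose Lipschitz constant has polynomially many bits. A rational point of the polytope with value within 1 of the maximum can be found in polynomial time [8].

**(C)** The function $\ln\Gamma$ and its Taylor coefficients at rational points $z\ge1$ can be approximated in time polynomial in the length of $z$, the order of the coefficient and the number of bits required. This follows from Euler–Maclaurin summation [3].

Fact (A) decides whether $\Omega$ is empty, so assume that it is not. In this section $T$ is the input length and $\varepsilon=2^{-b-4}$. Put $L_{ij}=\ln\rho_{ij}$ and $\lambda_i=\ln u_i-\frac12L_{ii}$. Then $S=\sum_{k\in\Omega}e^{F(k)}$, where

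$$F(x)=\tfrac12x^\top Lx+\lambda\cdot x-\sum_i\ln\Gamma(x_i+1).$$

Let $F^*$ be the maximum of $F$ on $\Omega$, and let $B_0=\ln((n+1)^d/\varepsilon)=O(T)$. Call $k\in\Omega$ *significant* if $F(k)\ge F^*-B_0$. The other points contribute at most $\varepsilon S$ in total.

There may be exponentially many significant points. The next result encloses them in a few polytopes on which $F$ varies little.

**Proposition 2.** *In polynomial time one can compute a list of disjoint rational polytopes with the following properties.*

1. *Their integer points lie in $\Omega$ and include all significant points.*
2. *On each polytope, each coordinate is constant or lies in an interval $[K,2K]$ with $1\le K\le n$.*
3. *Each polytope comes with a rational point $x^*$ in it and a number $E=O(T^2)$ such that $|F(x)-F(x^*)|\le E$ throughout the polytope.*

*Proof.* Write the constraints of $\Omega$ as $h_j(x)\ge0$. The $h_j$ are integer affine forms with fixed linear parts, and they include all $x_i$ and $n-x_i$.

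For every set $J$ of forms, fix a basis of the lattice of integer vectors on which the linear parts of these forms vanish. Let $V_J$ be the matrix with this basis as columns. Choose a constant integer $\kappa\ge1$ such that

$$|h_j(x+V_Jz)-h_j(x)|\le\kappa\quad\text{for all }j,\ J,\ x\text{ and }\|z\|_\infty\le1.$$

A *region* is specified by a set $J$ and by values in $\{0,\dots,\kappa-1\}$ for the forms in $J$. It consists of the real points at which these forms take those values and all other forms are at least $\kappa$. There are constantly many regions. They are disjoint, and their integer points partition $\Omega$.

Fix a region, and write $V=V_J$. Any two of its points differ by a real combination of the columns of $V$. If $x$ is in the region and $\|z\|_\infty\le1$, then $x+Vz$ satisfies all constraints of $\Omega$. We have $|\lambda_i|=O(T)$, and the derivative of $\ln\Gamma$ on $[1,n+1]$ is $O(T)$ in absolute value. So there is a constant $C$ such that, for all such $x$ and $z$,

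$$\bigl|F(x+Vz)-F(x)-z^\top V^\top Lx\bigr|\le CT.\tag{5}$$

Choose an integer $R=O(T)$ with $R\ge B_0+CT$.

*Step 1: significant points have a small gradient.* Let $k$ be a significant point of the region and $v$ a column of $V$. Both $k+v$ and $k-v$ lie in $\Omega$, so $F(k\pm v)-F(k)\le B_0$. By (5), $|v^\top Lk|\le R$.

Compute a rational matrix $\widetilde L$ whose entries are within $1/(\kappa d^2(n+1)^2)$ of those of $L$. Replacing $L$ by $\widetilde L$ changes $v^\top Lx$ by at most 1 for $x\in[0,n]^d$. It also changes $y^\top Ly'$ by at most 1 for $y,y'\in[-n,n]^d$. Intersect the region with

$$\|V^\top\widetilde Lx\|_\infty\le R+1.$$

This keeps every significant point, and the remaining points satisfy $\|V^\top Lx\|_\infty\le R+2$.

Let $I$ be the set of indices $i$ for which the form $x_i$ is not in $J$. The other coordinates are constant, while $x_i\ge1$ for $i\in I$. Split further by imposing $K_i\le x_i\le2K_i-1$ for $i\in I$, with each $K_i$ a power of two. This gives $O(T^d)$ disjoint *pieces* and loses no integer point. Discard the pieces that have no integer point, and fix a remaining piece $P$.

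*Step 2: on a piece, the quadratic term is nearly affine.* Let $x^0$ be a vertex of $P$, and compute

$$D=1+\max_{x,x'\text{ vertices of }P}\bigl|(x-x^0)^\top\widetilde L\,(x'-x^0)\bigr|.$$

We claim that $D=O(T^2)$. Put $G=V^\top LV$, and write $x-x^0=Vz$ and $x'-x^0=Vz'$. The vectors $z,z'$ may be very long. However, $Gz=V^\top L(x-x^0)$ has entries at most $2(R+2)$ in absolute value, and so does $Gz'$. If $G^+$ is the pseudoinverse of the symmetric matrix $G$, then

$$(x-x^0)^\top L(x'-x^0)=z^\top Gz'=(Gz)^\top G^+(Gz')=O(R^2).$$

The last step holds because $G$ is one of finitely many fixed matrices. This proves the claim.

Every point of $P$ is a convex combination of vertices, so $|(x-x^0)^\top L(x-x^0)|\le D$ on $P$. Define

$$\Psi(x)=F(x)-\tfrac12(x-x^0)^\top L(x-x^0).$$

Then $|F-\Psi|\le D$ on $P$. Moreover, $\Psi$ is an affine function minus $\sum_i\ln\Gamma(x_i+1)$, so it is concave.

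*Step 3: significant points nearly maximize $\Psi$ on $P$.* Let $x$ be any real point of $P$. It differs from an integer point of $P$ by a combination of the columns of $V$. Rounding the coefficients gives $z$ with $\|z\|_\infty\le1$ and $x+Vz\in\Omega$. By (5),

$$F(x)\le F^*+CT+d(R+2).$$

Every significant $k\in P$ therefore has $F(k)\ge\max_PF-(d+1)(R+2)$. Hence

$$\Psi(k)\ge\max_P\Psi-B,\qquad\text{where }B=2D+(d+1)(R+2)=O(T^2).\tag{6}$$

*Step 4: concavity confines these points.* By (B), find a rational $x^*\in P$ with $\Psi(x^*)\ge\max_P\Psi-1$. For $y>0$, the second derivative of $\ln\Gamma(y+1)$ is $\sum_{j\ge1}(y+j)^{-2}$, which lies between $1/(y+1)$ and $1/y$. So the Hessian of $-\Psi$ on $P$ is diagonal, and its entry for $i\in I$ lies between $1/(2K_i)$ and $1/K_i$.

For a significant $k\in P$, this gives

$$\max_P\Psi\ \ge\ \Psi\Bigl(\frac{k+x^*}2\Bigr)\ \ge\ \frac{\Psi(k)+\Psi(x^*)}2+\frac1{16}\sum_{i\in I}\frac{(k_i-x_i^*)^2}{K_i}.$$

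By (6), $|k_i-x_i^*|\le4\sqrt{BK_i}$. Intersect $P$ with the box

$$|x_i-x_i^*|\le\bigl\lceil4\sqrt{BK_i}\,\bigr\rceil\qquad(i\in I).$$

The half-widths are at most $5\sqrt{BK_i}$. On the intersection, the upper bound on the Hessian gives

$$\bigl|\Psi(x)-\Psi(x^*)-\nabla\Psi(x^*)\cdot(x-x^*)\bigr|\le13dB.\tag{7}$$

Compute a rational vector $\gamma$ whose entries are within $1/(dn)$ of those of $\nabla\Psi(x^*)$. A significant $k\in P$ has $|\Psi(k)-\Psi(x^*)|\le B$, so (7) gives $|\gamma\cdot(k-x^*)|\le15dB$. Add the constraint

$$|\gamma\cdot(x-x^*)|\le15dB,$$

and output the resulting polytope. It contains $x^*$ and all significant points of $P$. By (7), $|\Psi(x)-\Psi(x^*)|\le29dB$ on it. Since $2D\le B$, property 3 holds with $E=30dB$. Properties 1 and 2 hold by construction. □

We now prove Theorem 3. Take a polytope $P'$ from Proposition 2, with its point $x^*$ and bound $E$.

On an interval $[K,2K]$, expand $\ln\Gamma(y+1)$ around $y=3K/2$. For $j\ge2$, the coefficient of order $j$ has absolute value

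$$\frac1j\sum_{i\ge1}(3K/2+i)^{-j}\le(3K/2)^{1-j}.$$

The term of order $j$ is thus at most $(3K/2)3^{-j}$ on the interval, and $O(T)$ terms give error $\varepsilon/(2d)$. The rest of $F$ is a quadratic polynomial. Approximating all coefficients to polynomially many bits, with the help of (C), we obtain a rational $\mu$ within 1 of $F(x^*)$ and a rational polynomial $f$ of degree $O(T)$ such that

$$|F(x)-\mu-f(x)|\le\varepsilon\quad\text{on }P'.$$

In particular, $|f|\le E'=E+2$ on $P'$.

Let $N=\lceil8E'\rceil+b+4$. For $|y|\le E'$, the Taylor polynomial of $e^y$ of degree $N$ has relative error at most

$$e^{2E'}\frac{(E')^{N+1}}{(N+1)!}\le e^{2E'-N}\le\varepsilon.$$

The polynomial $\sum_{j\le N}f(x)^j/j!$ has degree $O(T^3)$ in a fixed number of variables, so it can be expanded in polynomial time. By (A), we can sum it exactly over the integer points of $P'$. The result, multiplied by $e^\mu$, approximates $\sum_{k\in P'\cap\mathbb Z^d}e^{F(k)}$ within a factor $e^{\pm3\varepsilon}$.

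The polytopes are disjoint, and their integer points carry at least $(1-\varepsilon)S$. Discard the empty sums and combine the others through their logarithms, as in Section 4, with a further error of at most $\varepsilon$. The total error in $\ln S$ is at most $6\varepsilon<2^{-b}$. This proves Theorem 3, and with it Theorem 1.

## 7 Related work

Lifted inference goes back to Poole [16]. Polynomial time in $n$ for two-variable logic is due to Van den Broeck [20] and to Van den Broeck, Meert and Darwiche [22]; see also Beame et al. [2] and Kuusisto and Lutz [11]. Our cells, tables and use of inclusion–exclusion come from this line of work. Kuželka [12] added counting quantifiers and cardinality constraints. Later work lowers the degree of the polynomial [18] or exploits structure among the cells [23]. These algorithms are exact, and so cannot be polylogarithmic in $n$ in general. Theorems 1 and 2 separate two-variable logic from its counting extension, a distinction that time polynomial in $n$ does not reveal.

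Approximate lifted counting has been approached through propositional model counters [19], and Jaeger [9] proved lower bounds for approximation in richer languages. Poole et al. [17] studied how probabilities in particular models depend on the population size. We know of no earlier algorithm that approximates all fixed two-variable models in time polylogarithmic in $n$, or in time polynomial in $n$ with a degree independent of the model.

Role evidence makes exact inference #P-hard in general [21], although evidence of bounded treewidth is tractable [10]. The algorithm of Mauá and Cozman [15] retains advantages within DL-Lite: it is exact, it is polynomial in the network, and it accepts any number of positive role assertions. Theorem 1 has none of these three properties.

Several ideas in our proofs have known sources. That a large class supplies witnesses with high probability is the argument behind zero-one laws [6], and the separate treatment of rare types recalls the "kings" of two-variable logic [7]. Proposition 1 needs a relative estimate that survives conditioning on exponentially unlikely events. The gradient bound in Step 1 adapts an exchange argument that Lokshtanov [13] used to find an optimum of an integer quadratic program. Summing polynomials over lattice points is due to Barvinok [1] and De Loera et al. [5]. The latter also discuss the hardness of quartic optimization that follows from [14], and Theorem 2 embeds such a quartic in a probabilistic model.

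## 8 Extensions, and conclusion

Theorem 1 also yields samples of population statistics. Take as counting expressions the number of individuals of each type (truth assignment to the concepts), together with the negatives of these numbers. Bisect the range of each count in turn, choosing a half according to its conditional probability. There are $O(\log n)$ steps, so the vector of counts can be sampled within total variation distance $2^{-b}$, within a time bound of the same form.

The algorithm can be constructed effectively from the model. The matrices $G^+$ appear only in the analysis of its running time, because the bound $D$ is computed from the input. We have not bounded their norms effectively, and the degree of our polynomial in $\log n$ grows with the number of cells. We therefore make no claim of practical efficiency. The algorithm also does not decide whether a probability exceeds a threshold when the two agree to the requested precision.

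Two questions remain natural. One is whether most probable explanations, suitably encoded, can be found in polylogarithmic time. The other is whether Theorem 1 survives the addition of a linear order on the domain.

In summary, every fixed two-variable network admits approximate inference whose cost depends polynomially on the number of digits of the population size, provided that role evidence mentions few individuals. Unless $\mathsf P=\mathsf{NP}$, this fails once role weights vary with the input or roles can be counted.
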